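# Noisy Feature Mixup Can Fail Where Mixup and Noise Injection Both Succeed

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Feature Mixup (NFM) adds noise to mixup in order to obtain the benefits of both. We study how far this can be guaranteed for minimizers of the expected cross-entropy loss over unrestricted predictors. For every $\delta>0$, every Beta mixing law and all large $d$, we construct a binary problem in which a linearly separable signal is observed in Gaussian noise, along with $d$ uninformative Gaussian coordinates. The mixup and noise injection minimizers both have robust error at most $\delta$, while the NFM minimizer misclassifies a $1-\delta$ fraction of the clean data. One distribution does this for all additive Gaussian noise levels from $Cd^{-1/4}$ up to any prescribed constant. The order $d^{-1/4}$ is optimal in this model, for signals of fixed dimension and norm at most $d$. A second construction, which depends on the noise levels, covers every positive pair of additive and multiplicative levels. The failure persists when NFM is applied both at the input and at hidden layers of unrestricted width and expressivity.

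## 1 Introduction

Data augmentation is a standard way to improve the generalization and robustness of classifiers. Noise injection trains a model on randomly perturbed examples [2], and mixup trains it on convex combinations of examples and labels [14, 13]. Noisy Feature Mixup, introduced by Lim, Erichson, Utrera, Xu and Mahoney [8], does both.

The theory in [8] supports the view that NFM inherits the benefits of its two ingredients. To second order, the regularizers due to mixing and to noise add up (their Theorem 1). For suitable models that already classify the training set correctly, the NFM loss approximately bounds an adversarial loss (their Theorem 2). These statements concern a fixed model under a vanishing perturbation. One would like to strengthen them to a guarantee for the model that the loss selects. A modest version would say that NFM is accurate whenever mixup and noise injection are both accurate and robust.

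In this paper, we show that even this version is false, and we find the order of the noise level at which it breaks. The reason is an interaction between the two operations. Mixing two independent unit-variance coordinates with weights $1-t$ and $t$ lowers the variance by $2t(1-t)$. Additive noise of level $\sigma$ raises it by $\sigma^2$. A clean input therefore looks like a noisy *mixed* input with $2t(1-t)=\sigma^2$, and the optimal predictor returns the label of that presumed mixture. Since $d$ coordinates determine the variance to within about $d^{-1/2}$, the effect starts at $\sigma\approx d^{-1/4}$.

**Contributions.** Our results concern binary classification, Gaussian injected noise, and the expected loss over unrestricted predictors.

- We construct a distribution on which mixup and noise injection are both robust, while NFM is almost always wrong on clean data, for all additive noise levels between $Cd^{-1/4}$ and a prescribed constant (see Theorem 1).
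- We prove a matching bound. For signals of fixed dimension and norm at most $d$ in a Gaussian background, additive noise of level $\sigma\le1$ changes the average probability assigned to the wrong label by $O(\sigma^2\sqrt d+1/d)$ (see Theorem 2).
- We obtain the separation for each positive pair of additive and multiplicative noise levels (see Theorem 3). Also mixing at unrestricted hidden layers does not remove it (see Proposition 2).

All proofs are in the Supplementary Material (**SM**).

**Notation.** $|\cdot|$ is the Euclidean norm, $x^j$ is the $j$th coordinate of $x$, and $\odot$ is the entrywise product. $\phi_\nu$ is the density of $\mathcal N(0,\nu I)$. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

## 2 Related Work

**Regularization.** Expansions of the mixup loss appear in [3, 15], and [8] extends them to NFM. Carratino et al. [3] point out that mixup shrinks the data towards its mean. Mixed points can also conflict with real ones, which is known as manifold intrusion [6, 11].

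The closest work is that of Chidambaram et al. [4], whose approach of studying the optimal unrestricted predictor we follow. They show that mixup can fail on collinear points with alternating labels, and they give conditions under which it succeeds. In our examples the signal is linearly separable and mixup succeeds robustly. The failure is created by adding noise, and it affects almost all of the data. Oh and Yun [10] study mixup for linear models, which our results do not address.

**Robustness.** Training with noise can itself reduce accuracy or bias a classifier [5, 9]. In our examples, noise alone is harmless at the same levels. A mismatch of variances between training and testing is known for dropout [7], and the fact that a high-dimensional input reveals its noise level is used for denoising models [12]. Our use of a sphere to limit convex relations among data points is borrowed from Behrend [1]. We know of no earlier result separating NFM from both of its ingredients in this direction.

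## 3 Noisy Feature Mixup and Its Minimizer

Labels take values in $\{-1,1\}$. A predictor $p$ takes values in $(-1,1)$ and assigns probability $(1+p)/2$ to the label $1$. The cross-entropy against a soft label $y\in[-1,1]$ is
$$l(p,y)=-\tfrac{1+y}{2}\log\tfrac{1+p}{2}-\tfrac{1-y}{2}\log\tfrac{1-p}{2}.$$

Let $(X,Y),(X',Y')$ be independent examples and let $\lambda\sim Beta(\alpha,\beta)$. By exchangeability, we may give the smaller weight $t=\min(\lambda,1-\lambda)$ to the second example. The density of $t$ on $(0,1/2]$ satisfies $b(t)\asymp t^{\kappa-1}$, where $\kappa=\min(\alpha,\beta)$. At the input layer, NFM produces
$$\tilde X=(1+\sigma_{mult}\xi^{mult})\odot((1-t)X+tX')+\sigma_{add}\xi^{add},\qquad \tilde Y=(1-t)Y+tY',$$
with independent standard Gaussian vectors $\xi^{mult},\xi^{add}$. We assume that $\sigma_{add}>0$ or that both levels are zero. Hidden layers are treated in Subsection 4.4.

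The expected loss $L(p)=\mathbb E\,l(p(\tilde X),\tilde Y)$ is minimized by $p^{NFM}(x)=\mathbb E[\tilde Y\mid\tilde X=x]$. Pinsker's inequality gives
$$L(p)-L(p^{NFM})\ge\tfrac12\,\mathbb E\big(p(\tilde X)-p^{NFM}(\tilde X)\big)^2.\tag{1}$$
Setting both noise levels to zero defines $p^{mix}$. Setting $t=0$ and keeping the noise defines $p^{noise}$.

**Data.** An input is $X=(U,W)\in\mathbb R^k\times\mathbb R^d$, with $U=S+G$. The *signal* $S$ is bounded, $G\sim\mathcal N(0,I)$, and $(S,Y)$, $G$, $W$ are independent. The *background* $W$ has i.i.d. coordinates, each a bounded variable plus an independent standard Gaussian. We call the background *Gaussian* if $W\sim\mathcal N(0,I)$.

Given $t$, let $q_t$ be the density of one background coordinate of $\tilde X$, and let $Q_t$ be the density of its first block $\tilde U$. Put $N_t(u)=Q_t(u)\,\mathbb E[\tilde Y\mid\tilde U=u,t]$ and $\Lambda_w(t)=\prod_jq_t(w^j)$. We use the continuous versions
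$$p^{NFM}(u,w)=\frac{\int b(t)\Lambda_w(t)N_t(u)\,dt}{\int b(t)\Lambda_w(t)Q_t(u)\,dt},\qquad p^{noise}(u,w)=\frac{N_0(u)}{Q_0(u)}.\tag{2}$$

**Errors.** Define
$$\mathrm{err}(p)=\mathbb P(Yp(X)<0),\qquad e_\rho(p)=\mathbb E\sup_{|\Delta|\le\rho}\frac{1-Yp(X+\Delta)}2 .$$
Thus $e_0$ is the average probability assigned to the wrong label. The misclassification rate under $l_2$ attacks of size $\rho$ is at most $2e_\rho$.

## 4 Theory

We first identify the mixing level that NFM attributes to a clean input. We then state the separation and show that its noise threshold has the optimal order. Finally, we treat multiplicative noise and hidden layers.

### 4.1 NFM: The Noise Level Sets the Mixing Level

Let $\mu_w$ be the probability measure on $[0,1/2]$ proportional to $b(t)\Lambda_w(t)\,dt$.

**Proposition 1.** *Fix $\alpha,\beta$, the noise levels and the law of $W^1$. Let $J\subset[0,1/2]$ be relatively open and contain all maximizers of $F(t)=\mathbb E\log q_t(W^1)$. Then $\mu_W(J)\to1$ in probability as $d\to\infty$. If $\sigma_{mult}=0$, the same holds for $\inf_{|w-W|\le\rho}\mu_w(J)$, for each fixed $\rho$.*

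For a Gaussian background and purely additive noise of level $\sigma$, we have $q_t=\phi_{\nu_t}$, where
$$\nu_t=v_t+\sigma^2,\qquad v_t=1-2t(1-t).$$
The maximizer of $F$ is then $t_\sigma=\frac12\big(1-\sqrt{(1-2\sigma^2)_+}\big)$, whatever $\alpha$ and $\beta$ are. At $\sigma=0.4$, a clean input is read as a mixture with weights of about $0.91$ and $0.09$.

### 4.2 Failure of NFM

**Theorem 1.** *Fix $\delta\in(0,1)$, $\rho\ge0$ and $\bar\sigma,\alpha,\beta>0$. There are $\gamma,C_0,c_0>0$ such that, for all sufficiently large $d$, there is a distribution with Gaussian background, $k=11$, $|S|\le3\sqrt d$ and $YS^1\ge\gamma$, with the following properties when $\sigma_{mult}=0$ and $\sigma_{add}=\sigma$.*

*(a) $e_\rho(p^{mix})\le\delta$, and $e_\rho(p^{noise})\le\delta$ for every $\sigma\le\bar\sigma$.*

*(b) $\mathrm{err}(p^{NFM})\ge1-\delta$ for every $\sigma\in[C_0d^{-1/4},\bar\sigma]$.*

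*(c) If $\sigma$ is as in (b) and $\sigma^2\le1/2$, then every $p$ with $L(p)\le L(p^{NFM})+c_0d^{-\kappa-4}$ has $\mathrm{err}(p)\ge1-\delta$.*

*(d) For every $\sigma\le\bar\sigma$ and independent $\xi\sim\mathcal N(0,I)$, we have $\frac12\mathbb E[1-Yp^{NFM}(X+\sigma\xi)]\le\delta$.*

Theorem 1 does not contradict the expansions in [8], but it limits what can be built on them. Their adversarial bound assumes that clean examples are classified correctly. Part (b) shows that this property does not follow from minimizing the expected loss, even when both ingredients deliver it robustly.

Part (d) concerns a model that keeps its noise at test time, as in the probabilistic analysis of [8]. The same predictor is almost always right on noisy inputs and almost always wrong on clean ones.

### 4.3 Optimality of the Threshold

**Theorem 2.** *Suppose that the background is Gaussian, $|S|\le d$, $\sigma_{mult}=0$ and $\sigma_{add}=\sigma\le1$. Then*
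$$|e_0(p^{NFM})-e_0(p^{mix})|\le C\big(\sigma^2\sqrt d+1/d\big),$$
*where $C$ depends only on $k,\alpha,\beta$.*

The law of $(S,Y)$ is otherwise arbitrary and may depend on $d$, so this class contains the distributions of Theorem 1. If $\sigma=o(d^{-1/4})$ and $e_0(p^{mix})\to0$, then $\mathrm{err}(p^{NFM})\to0$. The two theorems therefore locate the threshold at $d^{-1/4}$, with no logarithmic gap.

### 4.4 Multiplicative Noise and Hidden Layers

**Theorem 3.** *Fix $\sigma_{add},\sigma_{mult}>0$, $\delta\in(0,1)$ and $\rho\ge0$. There are a finitely supported, linearly separable law of $(S,Y)$ and a law of $W^1$ such that, for all $\alpha,\beta>0$ and all sufficiently large $d$,*
$$e_\rho(p^{mix})\le\delta,\qquad e_\rho(p^{noise})\le\delta,\qquad \mathrm{err}(p^{NFM})\ge1-\delta.$$

The full method chooses a layer uniformly from a finite set $\mathcal S$ and applies mixing and noise there. Denote its expected loss by $L^{\mathcal S}$. As in the theory of manifold mixup [13], we consider unrestricted layers: each may be any continuous map, of any finite width.

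**Proposition 2.** *Let $\mathcal S$ consist of the input layer and some hidden layers. If a network has $L^{\mathcal S}$ within $\varepsilon$ of the infimum over unrestricted networks, then its predictor $p$ satisfies $L(p)\le L(p^{NFM})+|\mathcal S|\varepsilon$.*

The density of $\tilde X$ is positive everywhere. By (1), every minimizing sequence of networks therefore converges to $p^{NFM}$ in probability on clean data. In Theorems 1(b) and 3, such sequences have asymptotic error at least $1-\delta$. With the noise removed, minimizing sequences for manifold mixup have asymptotic $e_0$ at most $\delta$.

## 5 Conclusion

We have shown that mixup and noise injection can each select a robust classifier while their combination selects one that is almost always wrong. For additive noise in the Gaussian model, this becomes possible at noise levels of order $d^{-1/4}$, and not below. A general guarantee for NFM above this level must therefore restrict the data, the model class or the training algorithm. Our examples are worst cases for the expected loss. Whether gradient training on natural data exhibits the same mechanism remains open.

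---

# Supplementary Material (SM)

**Organizational Details.** Section A proves Proposition 1. Sections B, C and D prove Theorems 1, 2 and 3. Section E proves Proposition 2. Throughout, $M=(1-t)S+tS'$ is the mixed signal.

## A The Inferred Mixing Level

*Proof of Proposition 1.* The function $q_t(w)$ is continuous in $(t,w)$, and $ce^{-Cw^2}\le q_t(w)\le C$ uniformly in $t$. By the uniform law of large numbers, $F$ is continuous and $d^{-1}\log\Lambda_W(t)\to F(t)$ uniformly in probability.

For some $\varepsilon>0$ we have $F\le\max F-4\varepsilon$ outside $J$. The set where $F>\max F-\varepsilon$ has positive mass under $b$. Hence $\mu_W(J^c)\le Ce^{-\varepsilon d}$ with probability tending to one.

If $\sigma_{mult}=0$, then $q_t$ is the density of a bounded variable plus a Gaussian of variance at least $1/2$. Thus $|\partial_w\log q_t(w)|\le C(1+|w|)$. A perturbation of norm at most $\rho$ changes $\log\Lambda_W(t)$ by at most $C\rho(\sqrt d+|W|+\rho)$, which is $o(d)$ in probability. The same argument applies. ∎

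## B The Separation for Additive Noise

In this section, $c,C,B$ depend only on $\delta,\rho,\bar\sigma,\alpha,\beta$. We choose $\gamma\ge1$ large, and then $C_0$ and $d$ large. Put $R=\sqrt d$ and $\theta=\delta/8$.

### B.1 The Distribution

Let $\zeta$ be a uniform sign, let $\Theta$ be uniform on the unit sphere of $\mathbb R^9$, and let $\tau$ have density $A\tau^{-2}$ on $[2\gamma/R,1]$, all independent. The normalizing constant satisfies $AR\ge1$. An example has one of three types.

| Type | Probability | Signal $S\in\mathbb R\times\mathbb R\times\mathbb R^9$ | Label |
|---|---|---|---|
| core | $1-2\theta$ | $(\zeta\gamma,\ \zeta R,\ R\Theta)$ | $\zeta$ |
| anchor | $\theta$ | $(\zeta(\gamma+R),\ \zeta R,\ 0)$ | $\zeta$ |
| decoy | $\theta$ | $(\zeta(\gamma-\tau R),\ \zeta R,\ (1+\tau)R\Theta)$ | $-\zeta$ |

Then $YS^1\ge\gamma$ and $|S|\le3R$. A decoy with $\tau=t/(1-t)$, mixed with the anchor that has the same $\zeta$, lands exactly on a core point. For $t<1/2$, its mixed label has the wrong sign.

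Negating the first two coordinates and the label preserves the distribution. It therefore suffices to analyze test examples with $\zeta=1$.

Write $\omega(u)$ for the last nine coordinates of $u$. Define the 1-Lipschitz map $\pi(u)=(u^1,u^2,|\omega(u)|)$, the point $o=(\gamma,R,R)$, and $T=|w|^2/d$. Let
$$\mathcal G_a=\{(u,w):\ |\pi(u)-o|\le B,\ \ |T-1-a|\le B/R\}.$$
By Chebyshev's inequality, we can choose $B$ so that, for a core example with $\zeta=1$, each of the following has probability at least $1-\delta/4$:

- the ball of radius $\rho$ around $X$ lies in $\mathcal G_0$;
- $X+\sigma\xi$ lies in $\mathcal G_{\sigma^2}$.

In either case the exceptional examples, including all anchors and decoys, have probability at most $\delta/2$.

Given $t,S,S'$, the input $\tilde X$ is Gaussian with mean $(M,0)$ and covariance $\nu_tI$. The background factor is $\Lambda(t)=\phi_{\nu_t}(w)$, and
$$\partial_\nu\log\phi_\nu(w)=\frac{d\,(T-\nu)}{2\nu^2}.\tag{3}$$
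Below, $T$ and $\nu_t$ always lie in a fixed compact subset of $(0,\infty)$.

### B.2 Two Lemmas

The distribution is invariant under a common rotation of $\omega(S)$ and $\omega(S')$. In expectations against rotation-invariant variables, we may thus replace $\phi_{\nu_t}(u-M)$ by its average over rotations of $\omega(M)$. Write this average as $R^{-8}\Phi$. For fixed $u$ and $\nu_t$, it depends only on $\pi(M)$. Put $D=|\pi(M)-o|$.

**Lemma 1.** *If $|\pi(u)-o|\le B$, then $\Phi\le Ce^{-cD^2}$. If also $D\le6$, then $\Phi\ge c$.*

*Proof.* Let $r_0=|\omega(u)|\in[R/2,2R]$ and $r=|\omega(M)|\le3R$. For a fixed unit vector $e$,
$$R^{-8}\Phi=(2\pi\nu_t)^{-11/2}\,e^{-|\pi(u)-\pi(M)|^2/(2\nu_t)}\ \mathbb E\,e^{-r_0r|\Theta-e|^2/(2\nu_t)}.$$
Spherical caps satisfy
$$\mathbb P(|\Theta-e|\le x)\asymp x^8,\qquad 0<x\le2.\tag{4}$$
If $r\ge R/4$, the expectation is therefore of order $R^{-8}$. Both bounds follow, because $|\pi(u)-\pi(M)|$ differs from $D$ by at most $B$. If $r<R/4$, then $D\ge3R/4$. We bound the expectation by one and absorb $R^8$ into the exponential. ∎

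In particular, $R^8|N_t(u)|\le C$ for every $t$.

**Lemma 2.** *Let $|\pi(u)-o|\le B$, and suppose that $\ell=tR$ exceeds a sufficiently large constant, which may depend on $\gamma$. Then $R^8N_t(u)\le C\ell^{-4}$. If also $1-2t\ge1/R$, then $R^8N_t(u)\le-c\ell^{-3}$.*

*Proof.* We split $R^8N_t(u)=\mathbb E[\tilde Y\Phi\mid t]$ according to the ordered pair $(S,S')$.

If $\zeta=-1$ or $\zeta'=-1$, the second coordinate gives $D\ge2\ell$. These pairs contribute at most $Ce^{-c\ell^2}$. Assume from now on that $\zeta=\zeta'=1$.

*Case 1: (core, anchor), (anchor, core), (anchor, anchor).* The first coordinate gives $D\ge\ell$, so the contribution is at most $Ce^{-c\ell^2}$.

*Case 2: (decoy, core), (decoy, decoy).* Here $\tilde Y\le0$, so the contribution is nonpositive.

*Case 3: (core, core), (core, decoy).* Set $\tau'=0$ if $S'$ is a core point. The first coordinate gives $t\tau'R\le D$. Since $|(1-t)\Theta+t\Theta'|^2=1-t(1-t)|\Theta-\Theta'|^2$,
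$$R-D\le|\omega(M)|\le R\Big(1-\frac t4|\Theta-\Theta'|^2\Big)+t\tau'R.$$
Hence $D\ge\ell|\Theta-\Theta'|^2/8$. By (4), the contribution is at most $C\,\mathbb Ee^{-c\ell^2|\Theta-\Theta'|^4}\le C\ell^{-4}$.

*Case 4: (decoy, anchor), (anchor, decoy).* Each order has probability $\theta^2/4$. The mixed labels are $-(1-2t)$ and $1-2t$ respectively. In both orders $\pi(M)=o+(-z,0,z)$, where
$$z=R((1-t)\tau-t)\quad\text{or}\quad z=R(t\tau-(1-t))$$
respectively. Thus $D=\sqrt2|z|$, and $\Phi$ is the same function of $z$ in both orders. The two densities of $z$ are
$$h_1(z)=\frac{AR(1-t)}{(tR+z)^2}\quad\text{on }[2\gamma(1-t)-tR,\ R(1-2t)],$$
$$h_2(z)=\frac{ARt}{((1-t)R+z)^2}\quad\text{on }[2\gamma t-(1-t)R,\ -R(1-2t)].$$
The contribution of this case is
$$\frac{\theta^2}{4}(1-2t)\int(h_2-h_1)\,\Phi\,dz.$$
The range $z<-\ell/2$ contributes at most $Ce^{-c\ell^2}$. For $\ell\ge4\gamma$, the support of $h_1$ contains $[-\ell/2,0]$. Since $t\le1-t$, it follows that $h_2\le h_1$ on $[-\ell/2,\infty)$. Together with the other cases, this proves the first claim.

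Now let $1-2t\ge1/R$. On $[0,1]$ we have $h_2=0$, $h_1\ge c\ell^{-2}$ and $\Phi\ge c$. Also $1-2t\ge1/(4\ell)$, as one sees by treating $t\ge1/4$ and $t<1/4$ separately. The interval $[0,1]$ therefore contributes at most $-c\ell^{-3}$. For large $\ell$, this dominates all the positive contributions. ∎

### B.3 Proof of Theorem 1

**Parts (a) and (d).** It suffices to show that $p^{noise}\ge1-\delta$ on $\mathcal G_0$ and that $p^{NFM}\ge1-\delta$ on $\mathcal G_{\sigma^2}$. The second claim with $\sigma=0$ covers $p^{mix}$.

For noise injection, $M=S$. Examples with $Y=-1$ have $D\ge2\gamma$. Positive core examples have $D=0$ and probability at least $1/4$. By Lemma 1, the posterior probability of $Y=-1$ is at most $Ce^{-c\gamma^2}$, which is at most $\delta/2$ for large $\gamma$.

On $\mathcal G_{\sigma^2}$ we have $|T-\nu_t-2t(1-t)|\le B/R$. Integrating (3) gives
$$ce^{-CR^2t^2}\le\Lambda(t)/\phi_T(w)\le Ce^{-cR^2t^2}.$$
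We measure unnormalized posterior weights in units of $R^{-8}\phi_T(w)$. If $S$ is a positive core point and $t\le1/R$, then $D\le|M-S|\le6$. This event therefore has weight at least $cR^{-\kappa}$.

Let $E$ be the event that $Y=-1$ or $t>\gamma/(6R)$. If $Y=-1$ and $t\le\gamma/(6R)$, then $M^1\le0$ and $D\ge\gamma$. So $D^2+R^2t^2\ge\gamma^2/36$ throughout $E$, and $E$ has weight at most
$$Ce^{-c\gamma^2}\int_0^{1/2} t^{\kappa-1}e^{-cR^2t^2}dt\le Ce^{-c\gamma^2}R^{-\kappa}.$$
Outside $E$ we have $\tilde Y\ge1-\gamma/(3R)$. Hence $1-p^{NFM}\le Ce^{-c\gamma^2}+\gamma/(3R)$. This is at most $\delta$ once $\gamma$, and then $d$, are large. We now fix $\gamma$.

**Part (b).** Let $x=(u,w)\in\mathcal G_0$, and let $N(x)=\int b\Lambda N_t\,dt$ be the numerator in (2). Put $s=\min(\sigma^2,1/2)$. Then $sR\ge\min(C_0^2,R/2)$, which we may take as large as needed. By Lemma 2, the integrand is negative on
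$$I=[s/8,\ 1/2-1/(2R)].$$
It remains to control the two ends.

For $t\le s/3$ we have $\nu_t-T\ge\sigma^2-2t-B/R\ge s/4$. By (3), $\Lambda$ is increasing on $[0,s/3]$. Since $\nu_{s/8}-\nu_{s/4}\ge s/8$, we also get $\Lambda(s/8)\le e^{-cs^2R^2}\Lambda(s/4)$. Thus
$$R^8\int_0^{s/8}b\Lambda N_t\,dt\le Cs^\kappa e^{-cs^2R^2}\Lambda(s/4),\qquad R^8\int_{s/4}^{s/3}b\Lambda N_t\,dt\le-cs^\kappa(sR)^{-3}\Lambda(s/4).$$

On $[1/2-1/R,1/2]$, the variance $\nu_t=\frac12+\sigma^2+2(\frac12-t)^2$ varies by at most $2/d$. By (3), $\Lambda\asymp\Lambda(1/2)$ there. Lemma 2 gives
$$R^8\int_{1/2-1/(2R)}^{1/2}b\Lambda N_t\,dt\le CR^{-5}\Lambda(1/2),\qquad R^8\int_{1/2-1/R}^{1/2-1/(2R)}b\Lambda N_t\,dt\le-cR^{-4}\Lambda(1/2).$$

For large $sR$, the contribution of each end is at most half the absolute value of the negative integral paired with it. These negative integrals are over disjoint parts of $I$. Therefore
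$$N(x)\le\frac12\int_Ib\Lambda N_t\,dt<0.\tag{5}$$
Every non-exceptional example is misclassified, which proves (b).

**Part (c).** Here $s=\sigma^2$, $\nu_{t_\sigma}=1$ and $t_\sigma\ge s/2$. The interval $[t_\sigma-1/R,\ t_\sigma-1/(2R)]$ lies in $I$. On it, $|\nu_t-1|\le2/R$, so (3) gives $\Lambda(t)\ge c\phi_1(w)$. We also have $b(t)\ge cR^{-\kappa}$ and $R^8N_t\le-cR^{-3}$ there.

By Lemma 1, the density $P$ of clean inputs satisfies $P(x)\le CR^{-8}\phi_1(w)$ on $\mathcal G_0$. So (5) yields
$$|N(x)|\ge cR^{-\kappa-4}P(x)$$
on $\mathcal G_0$, and by symmetry on its mirror image.

Let $\mathcal E$ be the part of these two sets where $p\cdot p^{NFM}\le0$. On $\mathcal E$ we have $|p-p^{NFM}|\ge|p^{NFM}|$. The denominator in (2) is the density of $\tilde X$. By (1) and Jensen's inequality,
$$L(p)-L(p^{NFM})\ge\frac12\Big(\int_{\mathcal E}|N|\,dx\Big)^2\ge cd^{-\kappa-4}\,\mathbb P(X\in\mathcal E)^2.$$
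For small $c_0$, this forces $\mathbb P(X\in\mathcal E)\le\delta/2$. Every non-exceptional example outside $\mathcal E$ is misclassified by $p$. ∎

## C Stability Below the Threshold

*Proof of Theorem 2.* Constants here depend only on $k,\alpha,\beta$, and we may assume that $d\ge3$. The minimizer at noise variance $a\in[0,1]$ depends only on $u$ and $T=|w|^2/d$. Denote it by $p_a(u,T)$.

For a clean example, $T\sim\chi^2_d/d$ is independent of $(U,Y)$. Its density is unimodal and bounded by $C\sqrt d$. Shifting $T$ by $\sigma^2$ thus changes its law by at most $C\sigma^2\sqrt d$ in total variation, and
$$\big|\mathbb E\,Yp_{\sigma^2}(U,T)-\mathbb E\,Yp_{\sigma^2}(U,T+\sigma^2)\big|\le C\sigma^2\sqrt d.\tag{6}$$

Next we show that $p_a(u,T+a)$ varies slowly with $a$. Fix $T\in[1/2,2]$, and let $\Psi(x)=x-1-\log x$. The value $p_a(u,T+a)$ is the mean of $\tilde Y$ when the law of $(t,S,Y,S',Y')$ is reweighted by $e^{-H_a}/Z_a$, where
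$$H_a=\frac d2\Psi\Big(\frac{T+a}{v_t+a}\Big)+\frac{|u-M|^2}{2(v_t+a)}+\frac k2\log\big(2(v_t+a)\big),\qquad Z_a=\mathbb Ee^{-H_a}.$$
All three terms of $H_a$ are nonnegative. Write $\langle\cdot\rangle$ for the reweighted mean.

The ratio $x=(T+a)/(v_t+a)$ lies in $[1/2,4]$, where $(x-1)^2/32\le\Psi(x)\le2(x-1)^2$. Also $\partial_a\Psi(x)=-(x-1)^2/(T+a)$. Hence $|\partial_aH_a|\le64H_a+k$. Nonnegativity of relative entropy gives $\langle H_a\rangle\le-\log Z_a$. The derivative of $\langle\tilde Y\rangle$ is minus the covariance of $\tilde Y$ and $\partial_aH_a$, so
$$\Big|\frac{d}{da}p_a(u,T+a)\Big|\le2\langle|\partial_aH_a|\rangle\le-128\log Z_a+2k.\tag{7}$$

The event $t\le1/d$ has probability at least $cd^{-\kappa}$. On it, $|M-S|\le2$ and $|v_t-1|\le2/d$. Restricting $Z_a$ to this event gives
$$-\log Z_a\le C\log d+Cd(T-1)^2-\log\mathbb E_Se^{-2|u-S|^2}.$$

Now let $u=S_0+G$ come from the test example. Cover the ball of radius $d$ by at most $(2d+2)^k$ disjoint unit cubes, and let $\mathcal C$ be the cube containing $S_0$. The last term above is at most
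$$-\log\mathbb P_S(S\in\mathcal C)+2(|G|+\sqrt k)^2.$$
Its expectation is at most $k\log(2d+2)+8k$, because the entropy of the cube index is at most the logarithm of the number of cubes.

Finally, $\mathbb E\,d(T-1)^2=2$ and $\mathbb P(T\notin[1/2,2])\le8/d$. Integrating (7) gives
$$\mathbb E\,|p_{\sigma^2}(U,T+\sigma^2)-p_0(U,T)|\le C\sigma^2\log d+16/d.$$
Together with (6), this proves the theorem. ∎

## D The Separation With Multiplicative Noise

Write $a=\sigma_{add}$ and $s=\sigma_{mult}$. We take $W^1$ to be a uniform element of $\{-m,m\}$ plus a standard Gaussian. Below, $g$ is a standard Gaussian scalar.

**Lemma 3.** *There is $t_*\in(0,1/2)$, depending only on $s$, such that all maximizers of $F$ converge to $t_*$ as $m\to\infty$.*

*Proof.* Put $r=1-2t$, and let $z$ be a uniformly chosen entry of $(1,-1,r,-r)$. Define $\psi(x,y,h)=\phi_{s^2y^2+h}(x-y)$, with $\psi(x,0,0)=0$. Then
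$$m\,q_t(mx)=\mathbb E\,\psi\big(x,\ z+\sqrt{v_t}\,g/m,\ a^2/m^2\big).$$
The function $\psi$ is bounded and continuous for $1/2\le|x|\le3/2$, $y\in\mathbb R$ and $h\in[0,1]$. For these $x$, the right side converges to $\mathbb E\psi(x,z,0)\ge c$, uniformly in $t$ and $x$.

For all $x$ and large $m$, we have $ce^{-Cx^2}\le mq_t(mx)\le Cm$. The lower bound comes from the event $z=1$, $|g|\le1$. Also, $|W^1|/m$ tends to $1$ and leaves $[1/2,3/2]$ with probability at most $2e^{-m^2/8}$. Hence, uniformly in $t$,
$$F(t)+\log m\to\log\frac{\chi(1)+\chi(1/r)}{4s\sqrt{2\pi}},\qquad \chi(y)=y\Big(e^{-(y-1)^2/(2s^2)}+e^{-(y+1)^2/(2s^2)}\Big),$$
where $\chi(\infty)=0$.

Up to an additive constant, $\log\chi(y)=\log y-y^2/(2s^2)+\log\cosh(y/s^2)$. This is strictly concave in $y^2$, since $\tanh(y)/y$ is decreasing. Moreover,
$$\chi'(1)=1+(1-2/s^2)e^{-2/s^2}>0.$$
So $\chi$ has a unique maximizer $y_*\in(1,\infty)$, and we take $t_*=(1-1/y_*)/2$. ∎

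*Proof of Theorem 3.* Let $\theta=\delta/8$ and choose an integer $K>2/(\theta^2(1-2t_*))$. Let $i$ be uniform on $\{1,\dots,K\}$, let $y_i=(-1)^i$, and let $\zeta$ be a uniform sign. Set $S=R\bar S$, where $R$ is now a large parameter independent of $d$, and $\bar S\in\mathbb R\times\mathbb R\times\mathbb R^K$ is as follows. Here $e_i$ is the $i$th basis vector.

| Type | Probability | $\bar S$ | Label |
|---|---|---|---|
| core | $1-2\theta$ | $o_i=(y_i,0,e_i)$ | $y_i$ |
| anchor | $\theta$ | $(2\zeta/t_*,1,0)$ | $\zeta$ |
| decoy | $\theta$ | $(-y_i,-t_*,e_i)/(1-t_*)$ | $-y_i$ |

Then $YS^1\ge R$. Choose $B$ with $\mathbb P(|G|+\rho>B)\le\delta/8$, and consider test points $u$ with $|u-Ro_i|\le B$.

**Dominant components.** A coordinate whose mixed signal is $R\mu$ has density
$$f_\mu(x)=\mathbb E\,\phi_{a^2+s^2Z^2}(x-Z),\qquad Z=R\mu+\sqrt{v_t}\,g.$$
The integrand is bounded, so the event $|g|>\sqrt R$ contributes $O(e^{-R/2})$. Evaluating the rest gives the following as $R\to\infty$, uniformly for $|x|\le B$:

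- if $\mu\ne0$, then $Rf_\mu(R\mu_0+x)\to\phi_{s^2\mu^2}(\mu_0-\mu)>0$;
- $f_0(x)$ is positive, continuous and independent of $R$;
- if $\mu_0\ne0$, then $f_0(R\mu_0+x)=O(e^{-cR})$.

Consider a mixed signal with $j$ nonzero coordinates. Its density at $u$ is of order $R^{-j}$ if its support contains that of $o_i$, and is exponentially small otherwise. Thus the posterior concentrates on mixed signals with exactly the same support as $o_i$.

**Without mixing.** At $t=0$, the only such signal is the core point $i$. For large $R$, we therefore have $y_ip^{noise}\ge1-\delta$ at all the test points. The noiseless posterior also satisfies $y_i\mathbb E[Y\mid U=u]\ge1-\delta/2$, since distinct signals are at distance of order $R$.

**With mixing.** At $t=t_*$, the second coordinate of $M$ vanishes only for the ordered types (core, core) and (decoy, anchor). Here we use $t_*\ne1/2$. So exactly three pairs have the required support.

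1. Core $i$ with itself has mixed signal $Ro_i$, label $y_i$, and probability at most $K^{-2}$.
2. Decoy $i$ with the anchor $\zeta=y_i$ has the same mixed signal, label $-(1-2t_*)y_i$, and probability $\theta^2/(2K)$.
3. Decoy $i$ with the other anchor has label $-y_i$.

By the choice of $K$, the second pair outweighs the first. For large $R$, it follows that $y_iN_{t_*}(u)<0$ at all the test points. Fix such an $R$. By continuity and compactness, there is an open neighborhood $J$ of $t_*$ on which $y_iN_t(u)\le-c$ at all of them.

**Choice of the background.** By Lemma 3, we can fix $m$ so that all maximizers of $F$ lie in $J$. Now let $d\to\infty$. Since $N_t(u)$ is bounded, Proposition 1 and (2) give $y_ip^{NFM}(u,W)<0$ at all the test points, with probability tending to one.

For mixup without noise, $F(0)-F(t)=\mathrm{KL}(q_0\|q_t)$. This is positive for $t>0$, since mixing strictly reduces the variance. Proposition 1 and (2) then give $p^{mix}(u,w)\to\mathbb E[Y\mid U=u]$ in probability, uniformly over the test points and over $|w-W|\le\rho$.

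For large $d$, the excluded events have total probability at most $2\theta+\delta/8+o(1)\le\delta/2$. All three bounds follow. ∎

## E Mixing at Hidden Layers

*Proof of Proposition 2.* Let $\eta(x)=\mathbb E[Y\mid X=x]$, $\tilde\eta=(1-t)\eta(X)+t\eta(X')$ and $L_*=\mathbb E\,l(\tilde\eta,\tilde\eta)$. When NFM acts at a hidden layer, the output is a function of $X,X',t$ and the noise. Given these variables, $\tilde Y$ has mean $\tilde\eta$. Each hidden-layer term is therefore at least $L_*$, and
$$|\mathcal S|\,L^{\mathcal S}\ge L(p)+(|\mathcal S|-1)L_*.\tag{8}$$

We now build networks that approach the minimum of every term at once. The first hidden layer outputs $n$ copies of
$$\big(\eta(x),\ p^{NFM}(x),\ x^1,\ (x^1)^2\big).$$
Later hidden layers are identity maps. The last map averages the copies to obtain $(A_1,A_2,A_3,A_4)$ and sets $g=\min(1,n'|A_4-A_3^2|)$. It outputs $gA_1+(1-g)A_2$, clipped to $[-1+h,1-h]$.

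If no hidden layer is perturbed, then $g=0$, so the network computes the clipped $p^{NFM}$. If NFM acts at a hidden layer, the averages converge in probability to their noiseless mixed values as $n\to\infty$. For these values,
$$A_4-A_3^2=t(1-t)(X^1-X'^1)^2>0$$
almost surely. Letting $n'\to\infty$ next, the output converges to the clipped $\tilde\eta$. The losses converge by bounded convergence.

Finally, let $h\to0$. The loss of a clipped value against the unclipped value is at most $\log2$, so bounded convergence applies again. We obtain
$$|\mathcal S|\inf L^{\mathcal S}\le L(p^{NFM})+(|\mathcal S|-1)L_*.$$
Subtracting this from (8) proves the proposition. ∎
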